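\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath}
\title{How Singular Can the Summands of a Free Poisson Variable Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\D}{\mathrm{d}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ac}{ac}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1\ }}{\ \ \ $\square$\medskip}
\begin{document}
\maketitle

\begin{abstract}
Suppose that a sum of $n\geq 2$ free random variables has the free Poisson law with mean $\lambda$. We prove that the masses of the absolutely continuous parts of their laws add up to at least $\min\{1,\lambda/n\}$, that the Lebesgue measures of their supports add up to at least $4\sqrt{\lambda/n}$, and that both bounds are optimal. We also find the optimal bound on the masses for every freely infinitely divisible law.
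\end{abstract}

Classical convolution and free convolution $\boxplus$ have parallel theories of infinite divisibility, in which the semicircle law plays the part of the Gaussian law and the free Poisson (or Marchenko--Pastur) law that of the Poisson law (see \cite{BV93,BP99}). The parallel does not extend to factorization. By the theorems of Cram\'er and Raikov, the classical factors of a Gaussian or Poisson law are, up to translation, laws of the same kind. Bercovici and Voiculescu \cite{BV95} disproved the free version of the first theorem, and Benaych-Georges \cite{BG05} that of the second. One may then ask how different from a free Poisson law its free factors can be.

The two counterexamples come from small analytic perturbations of an $R$-transform. It has since been proved that every law other than a point mass has a freely indecomposable factor (see \cite{CG11,W12}), and further explicit factorizations have been found (see \cite{HMSU}). It is also known that the free convolution of two laws which are not point masses always has a nonzero absolutely continuous part, even if both laws are finitely supported (see \cite{B08}). So the smoothness of the free Poisson law is not in itself a reason for its factors to have any smoothness, and we know of no published lower bound on their absolutely continuous parts.

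In this article we give such a bound, and we construct examples showing that it is optimal. The $n$ factors of a free Poisson law must have, all together, at least as much absolutely continuous mass as a single factor of the trivial factorization into $n$ equal laws. In particular they cannot all be singular. Conversely, up to an arbitrarily small error, the density of that single factor can be cut into pieces in any way and shared out among the $n$ factors, the rest of their mass lying in finitely many atoms. Both statements hold for every freely infinitely divisible law that is not a point mass. For instance, the pairs formed by the singular masses of two laws whose free convolution is semicircular have as their closure exactly the triangle $\{s_1,s_2\geq 0,\ s_1+s_2\leq 1\}$.

\medskip

Let us fix the notation and recall the analytic tools. A \emph{law} is a probability measure on $\R$, with no condition on its support. We write $p_\nu$ for the density of the absolutely continuous part of $\nu$, $\ac(\nu)=\int p_\nu\,\D x$ for its mass, and $|A|$ for the Lebesgue measure of a set $A$. The open upper and lower half planes are $\C^+$ and $\C^-$. The Cauchy transform of a finite measure $\nu$ is
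\[G_\nu(z)=\int\frac{\D\nu(t)}{z-t}.\]
If $\nu$ is a law, $G_\nu:\C^+\to\C^-$ has an analytic right inverse $K_\nu$ near the vertex of the cone $\{|\Re w|<-\Im w\}$, with $wK_\nu(w)\to1$ as $w\to0$. The $R$-transform $R_\nu(w)=K_\nu(w)-1/w$ determines $\nu$ and is additive under $\boxplus$ (see \cite{BV93}).

Let $\rho$ be a freely infinitely divisible law that is not a point mass. Then $R_\rho$ extends to an analytic map from $\C^-$ to $\C^-$, of the form
\[R_\rho(w)=\gamma+\kappa w+\int\Big(\frac{t}{1-tw}-t\,1_{[-1,1]}(t)\Big)\D\Pi(t),\]
where $\gamma\in\R$, $\kappa\geq0$ and $\Pi$ is a L\'evy measure. For $t>0$, the law $\rho^{\boxplus t}$ has $R$-transform $tR_\rho$. We define the \emph{rate} of $\rho$ to be $\Pi(\R)\in(0,\infty]$ if $\kappa=0$, and $\infty$ if $\kappa>0$. The free Poisson law with mean $\lambda$ has $R$-transform $\lambda/(1-w)$ and rate $\lambda$; a semicircle law has infinite rate. Put
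\[V(\rho)=\R\cap K_\rho(\C^-).\]
We shall use three known facts.
\begin{itemize}
\item[(A)] For $z\in\C^+$, the equation $K_\rho(w)=z$ has exactly one solution in $\C^-$, namely $G_\rho(z)$, and this solution is simple.
\item[(B)] The set $V(\rho)$ is open, and $G_\rho$ continues analytically to a neighborhood of it, with values in $\C^-$ and with $K_\rho\circ G_\rho=\mathrm{id}$. The absolutely continuous part of $\rho$ is its restriction to $V(\rho)$.
\item[(C)] If $\rho$ has rate $\lambda$, then $\ac(\rho)=\min\{1,\lambda\}$, and the singular part of $\rho$ is zero or a single atom \cite[Section 2.3 and Theorem 3.4]{HS17}.
\end{itemize}
For (A), note that $K_\rho\circ G_\rho=\mathrm{id}$ on $\C^+$ by analytic continuation, and that the self-map $w\mapsto1/(z-R_\rho(w))$ of $\C^-$ has at most one fixed point by Schwarz's lemma. For (B), if $K_\rho(w)$ is real then (A) forces $K_\rho'(w)\neq0$, and the local inverse continues $G_\rho$. Conversely, for almost every $x$ with $p_\rho(x)>0$, the boundary value $G_\rho(x+\I0)$ lies in $\C^-$ and is sent to $x$ by $K_\rho$.

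The lower bound does not require infinite divisibility.

\begin{theorem}\label{lower}
Let $\mu_1,\ldots,\mu_n,\rho$ be laws with $\mu_1\boxplus\cdots\boxplus\mu_n=\rho^{\boxplus n}$. Then, for every $c>0$,
\begin{equation}\label{main}
\sum_{j=1}^n\int\min\{p_{\mu_j},c\}\,\D x\ \geq\ \int\min\{p_\rho,c\}\,\D x .
\end{equation}
In particular,
\[\sum_{j=1}^n\ac(\mu_j)\geq\ac(\rho)\qquad\text{and}\qquad\sum_{j=1}^n|\{p_{\mu_j}>0\}|\geq|\{p_\rho>0\}|.\]
\end{theorem}

The second theorem makes the factors discrete on prescribed sets $B_j$ without changing their free convolution.

\begin{theorem}\label{constr}
Let $n\geq2$, and let $\rho_1,\ldots,\rho_n$ be freely infinitely divisible laws, none of them a point mass. For each $j$, let $B_j$ and $C_j$ be disjoint subsets of $V(\rho_j)$, each a finite (possibly empty) union of nondegenerate compact intervals. Assume one of the following:
\begin{itemize}
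\item[(i)] $\rho_1=\cdots=\rho_n$, and each connected component of $B_1\cup\cdots\cup B_n$ is disjoint from at least one $B_j$;
\item[(ii)] $B_1=\emptyset$, and $\rho_j=\rho_1^{\boxplus t_j}$ with $0<t_j<1$ for all $j\geq2$.
\end{itemize}
Then for every $\eps>0$ there are laws $\mu_1,\ldots,\mu_n$ with
\[\mu_1\boxplus\cdots\boxplus\mu_n=\rho_1\boxplus\cdots\boxplus\rho_n\]
and such that, for each $j$:
\begin{itemize}
\item[(P1)] the restriction of $\mu_j$ to $B_j$ is finitely supported, and its mass is within $\eps$ of $\rho_j(B_j)$;
\item[(P2)] the restriction of $\mu_j$ to $C_j$ is absolutely continuous, with density uniformly within $\eps$ of $p_{\rho_j}$;
\item[(P3)] if $\rho_j$ has an atom at $x_0$, then $\mu_j(\{x_0\})$ is within $\eps$ of $\rho_j(\{x_0\})$;
\item[(P4)] every point of $\supp\mu_j$ is within $\eps$ of $\supp\rho_j$.
\end{itemize}
\end{theorem}

We postpone the proofs and first derive the answer to our question. By a \emph{factorization} of $\mu$ we mean an $n$-tuple of laws with $\mu_1\boxplus\cdots\boxplus\mu_n=\mu$.

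\begin{corollary}\label{cor}
Fix $n\geq2$. Let $\mu$ be a freely infinitely divisible law, not a point mass, with rate $\lambda\in(0,\infty]$, and put $\rho=\mu^{\boxplus1/n}$.
\begin{itemize}
\item[(i)] If Borel sets $A_1,\ldots,A_n$ cover $\R$, there are factorizations of $\mu$ for which $\max_j\|p_{\mu_j}-1_{A_j}p_\rho\|_{L^1}$ is arbitrarily small. Hence (\ref{main}) is optimal for every $c$, and the infimum of $\sum_j\ac(\mu_j)$ over all factorizations is $\min\{1,\lambda/n\}$.
\item[(ii)] The closure of the set of vectors $(\ac(\mu_1),\ldots,\ac(\mu_n))$ given by the factorizations of $\mu$ contains
\[T=\big\{a\in[0,1]^n\; ;\;\min\{1,\lambda/n\}\leq a_1+\cdots+a_n\leq\lambda\big\}.\]
It equals $T$ if $\lambda<1$ or $\lambda\geq n$.
\item[(iii)] The infimum of $\sum_j|\supp\mu_j|$ over all factorizations is $4\sqrt{\lambda/n}$ if $\mu$ is the free Poisson law with mean $\lambda$, and $4/\sqrt n$ if $\mu$ is a semicircle law with variance $1$.
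\end{itemize}
\end{corollary}

\begin{proof}
Suppose that, in Theorem \ref{constr}, the set $V(\rho_j)\setminus(B_j\cup C_j)$ has $\rho_j$-mass less than $\eps'$. By (C) and (P1)--(P3), when $\eps$ is small, $\mu_j$ has mass less than $\eps'$ outside $B_j$, $C_j$ and the possible atom of $\rho_j$. Hence, for small $\eps$,
\begin{equation}\label{L1}
\|p_{\mu_j}-1_{C_j}p_{\rho_j}\|_{L^1}<2\eps'.
\end{equation}

(i) Partition $V(\rho)$ according to the value of the nonempty set $\{j\,;\,x\in A_j\}$. Approximate the parts, in the measure $p_\rho\,\D x$, by disjoint finite unions of compact intervals of $V(\rho)$. This gives finitely many disjoint intervals, each labelled by a nonempty subset of $\{1,\ldots,n\}$. Let $C_j$ be the union of those whose label contains $j$, and $B_j$ the union of the others. Hypothesis (i) of Theorem \ref{constr} holds with $\rho_j=\rho$, and (\ref{L1}) gives the first assertion. For the rest, take the $A_j$ disjoint and use Theorem \ref{lower} together with $\ac(\rho)=\min\{1,\lambda/n\}$.

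(ii) Let $a\in T$. If $a_j\leq\ac(\rho)$ for all $j$, then, since $\sum a_j\geq\ac(\rho)$, we can cover $\R$ by sets $A_j$ with $\int_{A_j}p_\rho\,\D x=a_j$, and (i) applies. Otherwise we may suppose that $a_1=\max a_j>\lambda/n$. After an arbitrarily small decrease of the coordinates, we may also suppose that $a_j<a_1$ for $j\geq2$ and that $\sum a_j<\lambda<na_1$. Put $\lambda_1=a_1$ and choose $\lambda_j\in(a_j,a_1)$, $j\geq2$, with $\sum\lambda_j=\lambda$. The laws $\rho_j=\mu^{\boxplus\lambda_j/\lambda}$ satisfy $\ac(\rho_j)=\lambda_j$. Choose $C_j$ and $B_j$ with $\rho_j$-masses close to $a_j$ and $\lambda_j-a_j$, and with $B_1=\emptyset$. Hypothesis (ii) of Theorem \ref{constr} holds, and (\ref{L1}) shows that $a$ is in the closure.

For the reverse inclusion, the lower bound on $\sum\ac(\mu_j)$ is given by Theorem \ref{lower}, and the upper bound is trivial if $\lambda\geq n$. If $\lambda<1$, then $\mu$ has an atom of mass $1-\lambda$. By \cite[Theorem 7.4]{BV98}, an atom of mass $m$ of a free convolution of two laws comes from atoms of these laws whose masses add up to $1+m$. By induction there are points $x_j$ with $\sum(1-\mu_j(\{x_j\}))=\lambda$, so $\sum\ac(\mu_j)\leq\lambda$.

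(iii) In both cases $V(\rho)$ is an interval of the stated length, and $\supp\rho$ is its closure together with at most one more point. Theorem \ref{lower} gives the lower bound. Now let $J$ be a compact interval that nearly fills $V(\rho)$. Apply Theorem \ref{constr} with $\rho_j=\rho$, with $C_1=B_2=\cdots=B_n=J$, and with the other sets empty. By (P1) and (P4), $|\supp\mu_1|\leq|V(\rho)|+4\eps$ and $|\supp\mu_j|\leq|V(\rho)\setminus J|+4\eps$ for $j\geq2$.
\end{proof}

Theorem \ref{lower} rests on a maximum principle on a complex curve. For a point $z=(z_1,\ldots,z_n)$ of $(\C^+)^n$, put $m(z)=(z_1+\cdots+z_n)/n$. Given laws $\mu_1,\ldots,\mu_n,\rho$, let
\[X=\big\{z\in(\C^+)^n\; ;\;G_{\mu_1}(z_1)=\cdots=G_{\mu_n}(z_n)=G_\rho(m(z))\big\},\]
and let $Y$ be the set of non-isolated points of $X$. It is closed in $(\C^+)^n$.

\begin{lemma}\label{max}
Let $u$ be pluriharmonic on $(\C^+)^n$. Suppose that $\limsup u\leq0$ along every sequence of points of $Y$ that leaves all compact subsets of $(\C^+)^n$. Then $u\leq0$ on $Y$.
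\end{lemma}

\begin{proof}
Let $z^0\in Y$, and let $w_0$ be the common value of the Cauchy transforms at $z^0$. In a suitable local coordinate $\zeta_j$ centered at $z^0_j$, we have $G_{\mu_j}=w_0+\zeta_j^{k_j}$ with $k_j\geq1$. Put $k=k_1\cdots k_n$. Near $z^0$, the set $\{\zeta_1^{k_1}=\cdots=\zeta_n^{k_n}\}$ is the union of the finitely many analytic discs
\[t\mapsto(\xi_1t^{k/k_1},\ldots,\xi_nt^{k/k_n}),\qquad\xi_j^{k_j}=1.\]
Since $z^0$ is not isolated in $X$, the remaining equation of $X$ holds on one of these discs at points accumulating at $t=0$, and hence identically. So through every point of $Y$ passes an analytic disc which is contained in $Y$ and on which $z_1$ is not constant.

If $\sup_Yu>0$, the supremum is attained on a nonempty compact set $M\subset Y$. Take a point of $M$ at which $\Im z_1$ is largest. On the disc through this point, $u$ is harmonic and has an interior maximum, so the disc lies in $M$. This contradicts the open mapping theorem for $z_1$.
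\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
For a positive measure $\nu$ that is the sum of a finite measure and a measure with bounded density, put
\[P[\nu](z)=\int\frac{\Im z}{|z-t|^2}\,\D\nu(t),\qquad z\in\C^+.\]
This function is harmonic, and equals $-\Im G_\nu$ when $\nu$ is finite. Write $\nu^{(c)}$ for the measure $\min\{p_\nu,c\}\,\D x$. On $Y$ we have, for every $j$,
\begin{equation}\label{two}
P[\rho^{(c)}](m(z))\leq\pi c,\qquad P[\rho^{(c)}](m(z))\leq P[\rho](m(z))=P[\mu_j](z_j).
\end{equation}

Let $S_j$ be the union of $\{p_{\mu_j}>c\}$ and of a Borel set of Lebesgue measure zero carrying the singular part of $\mu_j$. Take a compact set $F_j\subset S_j$ and an open subset $O_j$ of $\R\cup\{\infty\}$ containing $F_j\cup\{\infty\}$. Define
\[\nu_j=\mu_j|_{\R\setminus F_j}+c\,1_{O_j}\D x,\qquad u(z)=P[\rho^{(c)}](m(z))-\sum_{j=1}^nP[\nu_j](z_j).\]
Consider a sequence in $Y$ that leaves all compact subsets of $(\C^+)^n$. Passing to a subsequence, we may assume that some coordinate $z_j$ tends to a point $x\in\R\cup\{\infty\}$. If $x\in O_j$, then $\liminf P[\nu_j](z_j)\geq\pi c$. If $x\notin O_j$, then $P[\mu_j|_{F_j}](z_j)\to0$, so $P[\nu_j](z_j)\geq P[\mu_j](z_j)-o(1)$. The other terms of the sum are nonnegative, so in both cases (\ref{two}) gives $\limsup u\leq0$. By Lemma \ref{max}, $u\leq0$ on $Y$.

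Fix $z\in Y$ and let each $O_j$ decrease to $F_j\cup\{\infty\}$. By dominated convergence, the inequality $u(z)\leq0$ persists with $\nu_j=\mu_j|_{\R\setminus F_j}+c\,1_{F_j}\D x$. Next, as $|S_j|<\infty$, we can let $F_j$ increase so that $\mu_j(S_j\setminus F_j)+|S_j\setminus F_j|\to0$. Then $\nu_j$ tends to $\mu_j^{(c)}$ in total variation. Therefore
\begin{equation}\label{poisson}
P[\rho^{(c)}](m(z))\leq\sum_{j=1}^nP[\mu_j^{(c)}](z_j),\qquad z\in Y.
\end{equation}

The hypothesis of the theorem says that $K_\rho=(K_{\mu_1}+\cdots+K_{\mu_n})/n$. So for small $t>0$ the points $z(t)=(K_{\mu_j}(-\I t))_{j}$ form an arc in $X$, and thus lie in $Y$. As $t\to0$, each $z_j(t)$ and $m(z(t))$ is equivalent to $\I/t$. At such points $P[\nu]/t$ tends to $\nu(\R)$, for any finite measure $\nu$. Dividing (\ref{poisson}) by $t$ gives (\ref{main}). The last two inequalities follow by monotone convergence: let $c\to\infty$ for the first, and divide by $c$ and let $c\to0$ for the second.
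\end{proof}

Two more lemmas prepare the proof of Theorem \ref{constr}. In both, $\rho$ is freely infinitely divisible and not a point mass. For a function $h$, put $h^*(w)=\overline{h(\overline w)}$. For a compact set $L\subset\C^-$, let $\mathcal A(L)$ be the set of functions $h$ that are analytic and bounded on the Riemann sphere outside $L$ and its complex conjugate, and satisfy $h^*=h$ and $h(\infty)=0$. We write $\|h\|$ for the supremum of $|h|$ on this domain. The first lemma is a version of Rouch\'e's theorem in which nothing has to be checked along the real line.

\begin{lemma}\label{rouche}
Let $h_0,h_1\in\mathcal A(L)$ and $z\in\C^+$. Suppose that
\[\liminf|K_\rho(w)+h_0(w)-z|>\|h_1-h_0\|\]
as $w\in\C^-\setminus L$ approaches $L$. Then the equations $K_\rho+h_0=z$ and $K_\rho+h_1=z$ have the same finite number of solutions in $\C^-\setminus L$, counted with multiplicity.
\end{lemma}

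\begin{proof}
Put $h_s=h_0+s(h_1-h_0)$. By Hurwitz's theorem, it is enough to show that the solutions of $K_\rho+h_s=z$, $0\leq s\leq1$, stay in a compact subset of $\C^-\setminus L$. By hypothesis they cannot approach $L$. Suppose that solutions $w_i$, with parameters $s_i\to s$, tend to $w\in\R\cup\{\infty\}$. Then $h_{s_i}(w_i)$ tends to the real number $h_s(w)$. So by (A), for large $i$, $w_i=G_\rho(z-h_{s_i}(w_i))$. This tends to $G_\rho(z-h_s(w))\in\C^-$, a contradiction.
\end{proof}

\begin{lemma}\label{law}
Given a compact set $\Lambda\subset\C^-$ and $\eps>0$, there is $\eta_0>0$ with the following property. Let $L\subset\Lambda$ be compact, and let $h\in\mathcal A(L)$ with $\|h\|\leq\eta_0$. Let $E\subset\C$ be a compact set which contains no atom of $\rho$ and whose points are within $\eps$ of $\supp\rho$. Suppose that $G:\C^+\to\C^-$ is analytic and that, for $z\in\C^+\setminus E$, $G(z)$ is the only solution in $\C^-\setminus L$ of
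\begin{equation}\label{eq}
K_\rho(w)+h(w)=z.
\end{equation}
Then $G$ is the Cauchy transform of a law $\nu$ with $R_\nu=R_\rho+h$, and (P3) and (P4) hold with $\nu,\rho$ in place of $\mu_j,\rho_j$.
\end{lemma}

\begin{proof}
When $\Im z$ is large, (A) gives $G(z)=G_\rho(z-h(G(z)))$. Since $h$ is bounded, $\I yG(\I y)\to1$ as $y\to+\infty$. By Nevanlinna's theorem, $G=G_\nu$ for a law $\nu$ (see \cite[Section 5]{BV93}). Taking $z=K_\nu(w)$ in (\ref{eq}), with $w$ small, gives $R_\nu=R_\rho+h$.

Suppose that $\rho(\{x_0\})=a>0$. At infinity, $h(w)=b/w+O(w^{-2})$, where $b$ is real and $|b|\leq\eta_0\sup_\Lambda|w|$. Choose $\eta_0$ so that $|b|<\min\{a,\eps\}$. As $y\to0^+$, the point $w_y=G_\rho(x_0+\I y)$ is equivalent to $a/(\I y)$, so
\[z_y=K_\rho(w_y)+h(w_y)=x_0+\I y(1+b/a)+o(y)\]
tends nontangentially to $x_0$ within $\C^+\setminus E$. Hence $G(z_y)=w_y$, and $\nu(\{x_0\})=\lim(z_y-x_0)G(z_y)=a+b$. This is (P3).

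Choose $\tau\in(0,\eps/2)$ with $4\tau/\eps^2<\dist(\Lambda,\R)$, and require $\eta_0<\tau/2$. Let $x$ be real with $\dist(x,\supp\rho)>\eps$, so that $x\notin E$. On the disc $|z-x|<\tau$ we have $|\Im G_\rho|\leq4\tau/\eps^2$. So $\zeta(z)=z+h(G_\rho(z))$ is analytic there, real on the real line, and within $\eta_0$ of $z$. By the intermediate value theorem, $\zeta(x')=x$ for some real $x'$ with $|x'-x|\leq\eta_0$, and $\zeta'(x')>0$ by Cauchy's estimate. Thus $\zeta$ has a local inverse near $x$ which preserves $\R$ and $\C^+$. By uniqueness in (\ref{eq}), $G=G_\rho\circ\zeta^{-1}$ at the points of $\C^+$ near $x$. So $G$ extends analytically across $x$ with real values on $\R$, and $x\notin\supp\nu$. This is (P4).
\end{proof}

We shall also use two standard operations.

\emph{Inversion.} Let $\varphi$ be analytic and injective on an open set $W$, and let $W'$ be open with compact closure in $W$. Let $\psi$ be analytic on $W$ with $|\psi-\varphi|\leq\eta$. If $\eta$ is small, then by Rouch\'e's theorem each $w\in\varphi(W')$ has exactly one preimage $\psi^{-1}(w)$ in a disc of fixed radius around $\varphi^{-1}(w)$. The function $\psi^{-1}$ is analytic, equals $\varphi^{-1}+O(\eta)$, and depends continuously on $\psi$. On any given compact subset of $W'$, we also have $\psi^{-1}\circ\psi=\mathrm{id}$ when $\eta$ is small.

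\emph{Splitting.} By Cauchy's formula, a function analytic in the ring between two nested Jordan curves is, in a unique way, the sum of an \emph{inner part}, analytic inside the outer curve, and an \emph{outer part}, analytic outside the inner curve and zero at infinity. On a compact subset of its domain in the Riemann sphere, each part is bounded by a constant times the supremum of the function on a compact subset of the ring.

The idea of the construction is as follows. The density of one factor on an interval $J$ can be replaced by many small atoms at the price of a small change in its $R$-transform, with singularities near the arc $G(J)$. Another factor can absorb the opposite change, provided that this arc lies outside the closure of the range of its own Cauchy transform. Since each factor may have to play both roles, all the changes must be found simultaneously.

\medskip

\begin{proof}[Proof of Theorem \ref{constr}]
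Call \emph{site} a pair $\sigma=(k,J)$, where $J$ is a connected component of $B_k$. If there is no site, take $\mu_j=\rho_j$. Otherwise we proceed in five steps.

\smallskip
\noindent(1) \emph{Separation of the boundaries.}
We first attach to each site an index $l(\sigma)\neq k$, that of the absorbing factor, and we choose a compact set $L_0$ and functions $d_j\in\mathcal A(L_0)$ with $\sum d_j=0$. Under hypothesis (ii), take $l(\sigma)=1$, $L_0=\emptyset$ and $d_j=0$.

Under hypothesis (i), write $\rho$ for the common law. For each component $I$ of $\bigcup B_j$, choose $l(I)$ with $I\cap B_{l(I)}=\emptyset$, and put $l(k,J)=l(I)$ when $J\subset I$. Since $K_\rho$ is open and takes a real value in $\C^-$, there is a closed disc $L_0\subset\C^-$ on which $\Im K_\rho<0$. The arcs $G_\rho(I)$ and their conjugates are pairwise disjoint and avoid $L_0$, and the complement of their union is connected. Consider the function equal to $-\I$ on the arcs $G_\rho(I)$ with $l(I)=j$, to $\I$ on their conjugates, and to $0$ on the other arcs. By Runge's theorem, it is approximated within $1/3$ by a rational function $e_j$ whose only pole is the center of $L_0$. Replace $e_j$ by $(e_j+e_j^*)/2$, subtract its value at infinity, which is real, and put $d_j=e_j-\frac1n\sum_ke_k$. Then
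\begin{equation}\label{runge}
\Im(d_{l(I)}-d_k)<0\quad\text{on }G_\rho(I),\qquad\text{for all }k\neq l(I).
\end{equation}

Under either hypothesis, let $\Lambda\subset\C^-$ be a compact neighborhood of the set $L_0\cup\bigcup_jG_{\rho_j}(B_j)$. Let $\eta_0$ be given by Lemma \ref{law} for $\Lambda$, $\eps$ and all the $\rho_j$. Put
\[K_j=K_{\rho_j}+\theta d_j.\]
For small $\theta>0$ the following properties hold.
\begin{itemize}
\item[(a)] We have $\|\theta d_j\|\leq\eta_0/2$, and $\Im K_j<0$ on $\partial L_0$. For $z\in\C^+$, the equation $K_j=z$ has exactly one solution $G_j(z)$ in $\C^-\setminus L_0$, counted with multiplicity.
\item[(b)] The function $G_j$ continues analytically to a neighborhood $W_j$ of $B_j\cup C_j$, with values in $\C^-\setminus L_0$ and with $K_j\circ G_j=\mathrm{id}$. In particular it is injective on $W_j$. As $\theta\to0$, it tends to $G_{\rho_j}$ uniformly on $W_j$.
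\item[(c)] For each site $\sigma=(k,J)$, we have $\Im K_{l(\sigma)}<0$ on $G_k(J)$, and $G_k(J)$ lies in the interior of $\Lambda$.
\end{itemize}
Indeed, (a) follows from (A) and Lemma \ref{rouche}, and (b) from (B), inversion and the uniqueness in (a). For (c), $K_k$ is real on $G_k(J)$, so $\Im K_{l(\sigma)}=\Im(K_{l(\sigma)}-K_k)$ there. Under (i) this is $\theta\,\Im(d_{l(\sigma)}-d_k)$, which is negative by (\ref{runge}) and (b). Under (ii) it is $(1-t_k)\Im R_{\rho_1}<0$.

We fix $\theta$ so small that, in addition, $|G_j-G_{\rho_j}|<\eps/(1+|B_j|)$ on $B_j\cup C_j$.

\smallskip
\noindent(2) \emph{The unknown corrections.}
For an interval $J$ and a number $r>0$, put
\[D_t(J)=\{z\in\C\; ;\;\dist(z,J)<tr\},\qquad D_{s,t}(J)=D_t(J)\setminus\overline{D_s(J)},\]
where the bar denotes closure. For $\sigma=(k,J)$, put $L_\sigma=G_k(\overline{D_3(J)})$. We fix $r<\eps/10$ so small that:
\begin{itemize}
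\item[(d)] for each $j$, the sets $\overline{D_{10}(J)}$, where $J$ runs over the components of $B_j\cup C_j$, are pairwise disjoint, lie in $W_j$, and contain no atom of $\rho_j$;
\item[(e)] for each site, $L_\sigma\subset\Lambda$ and $\Im K_{l(\sigma)}<-10r$ on $L_\sigma$; and for each $j$, $\Im K_j<-10r$ on $\partial L_0$.
\end{itemize}

Let $\eta>0$ be small. Let $\mathcal X$ be the set of families $h=(h_\sigma)$, where $h_\sigma$ is analytic on the Riemann sphere outside $L_\sigma$, with $h_\sigma(\infty)=0$ and $|h_\sigma|\leq\eta$. It is convex, and by Montel's theorem it is compact for locally uniform convergence. For $h\in\mathcal X$, define
\[H_j=\sum_{\sigma=(j,J)}(h_\sigma+h_\sigma^*)-\sum_{\sigma\,;\,l(\sigma)=j}(h_\sigma+h_\sigma^*),\qquad Q_j=K_j+H_j.\]
Then $\sum_jH_j=0$. Let $L_j$ be the union of $L_0$ and of the sets $L_\sigma$ for the sites occurring in $H_j$. We have $H_j\in\mathcal A(L_j)$ and $\|H_j\|=O(\eta)$. Here and below, the implied constants depend only on the data fixed before $\eta$. The injectivity of $G_j$, (d) and (e) imply:
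\begin{itemize}
\item[(f)] if $J$ is a component of $B_j\cup C_j$, then $G_j(\overline{D_{10}(J)})$ meets none of the sets that make up $L_j$, except for $L_{(j,J)}$ when $J\subset B_j$.
\end{itemize}
For the sites with $l(\sigma)=j$, this is because $|\Im K_j|\leq10r$ on $G_j(\overline{D_{10}(J)})$.

\smallskip
\noindent(3) \emph{A fixed point.}
Let $N\geq1/\eta$ be an integer. We define a map $h\mapsto\widehat h$ on $\mathcal X$. Fix a site $\sigma=(k,J)$, and drop $J$ from the notation for the sets $D$.

By (f), $Q_k$ is analytic on $G_k(D_{3,10})$, where it equals $K_k+O(\eta)$. So it has an inverse $\Gamma=G_k+O(\eta)$ on $D_{4,9}$. Let $f$ be the inner part of $\Gamma$. Since $G_k$ is its own inner part,
\[f=G_k+O(\eta)\quad\text{on }D_8.\]
In particular $\Im f<0$ on $D_8$, and $p=-\Im f/\pi$ is a positive continuous function on $D_8\cap\R$. Cut $J$ into $N$ intervals $J_i$ of equal length, with midpoints $x_i$, and put
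\[\beta=\sum_{i=1}^N\Big(\int_{J_i}p\,\D x\Big)\delta_{x_i}-p\,1_J\,\D x,\qquad\Phi=f+G_\beta.\]
Outside $D_1$ we have $|G_\beta|\leq\frac{|J|}{Nr^2}\int_Jp\,\D x=O(1/N)$. So $\Phi=G_k+O(\eta)$ on $D_{1,8}$, and $\Phi$ has an inverse $\Phi^{-1}$ on the ring $G_k(D_{2,7})$. We define $\widehat h_\sigma$ to be the outer part of $\Phi^{-1}$.

To estimate it, note that $f$ has an inverse $f^{-1}$ on the whole of $G_k(D_7)$, so the outer part of $f^{-1}$ is zero. For $w\in G_k(D_{2,7})$, the points $z_1=\Phi^{-1}(w)$ and $z_2=f^{-1}(w)$ lie in a disc of radius $O(\eta)$ around $K_k(w)$. On this disc $f'=G_k'(K_k(w))+O(\eta)$, and $G_k'$ is bounded away from zero. As $f(z_2)-f(z_1)=G_\beta(z_1)$, we get $\Phi^{-1}-f^{-1}=O(1/N)$. Hence
\[\widehat h_\sigma=O(1/N)\quad\text{outside }G_k(D_3),\]
with a constant independent of $\eta$, $N$ and $h$.

So, for each small $\eta$, we can choose $N$ so large that $h\mapsto\widehat h$ sends $\mathcal X$ into itself. This map is continuous, since it is composed of inversions, splittings and the continuous real linear map $f\mapsto G_\beta$. By the Schauder--Tychonoff theorem it has a fixed point. From now on $h$ is this fixed point.

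\smallskip
\noindent(4) \emph{At each site, $\Gamma=\Phi$ on $D_{4,8}$.}
The function $u=\Gamma-\Phi=(\Gamma-f)-G_\beta$ extends analytically to the outside of $\overline{D_4}$ and vanishes at infinity. On the other hand, the function
\[v=\Phi^{-1}-Q_k=(\Phi^{-1}-h_\sigma)-(Q_k-h_\sigma),\]
defined on $G_k(D_{3,7})$, extends analytically to $G_k(D_7)$. Indeed the first term is the inner part of $\Phi^{-1}$, because $h_\sigma=\widehat h_\sigma$, and the second is analytic on $G_k(D_{10})$ by (f). For $z\in D_{5,6}$ we have
\begin{equation}\label{match}
v(\Phi(z))=z-Q_k(\Phi(z))=Q_k(\Gamma(z))-Q_k(\Phi(z))=u(z)\,q(z),
\end{equation}
where
\[q(z)=\int_0^1Q_k'\big(\Phi(z)+su(z)\big)\,\D s=\frac1{G_k'(z)}+O(\eta).\]

Suppose that $u$ is not identically zero, and choose $t\in(5,6)$ such that $u$ has no zero on the positively oriented curve $\partial D_t$. The winding number of $u$ along this curve is minus the number of its zeros outside, infinity included, so it is negative. The winding number of $q$ is zero, because $G_k'$ does not vanish in $D_{10}$. By (\ref{match}), $v\circ\Phi$ has negative winding number along $\partial D_t$.

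But $\Phi$ is injective on $\partial D_t$ and uniformly close to $G_k$ there. So $\Phi(\partial D_t)$ is a positively oriented Jordan curve in the simply connected domain $G_k(D_7)$, where $v$ is analytic. By the argument principle, that winding number is nonnegative. This contradiction proves that $u=0$.

\smallskip
\noindent(5) \emph{Construction of the laws.}
Take $\eta$ so small that $\|H_j\|<\min\{r,\eta_0/2\}$. Let $E_j$ be the union of the sets $\overline{D_4(J)}$ over the components $J$ of $B_j$, and let $z\in\C^+\setminus E_j$. The function $K_j$ sends $L_{(j,J)}$ onto $\overline{D_3(J)}$. By (e), it sends $\partial L_0$ and the sets $L_\sigma$ with $l(\sigma)=j$ below the line $\R-10r\I$. Hence $|K_j-z|\geq r$ on all these sets, and in particular $G_j(z)\notin L_j$. By (a) and Lemma \ref{rouche}, applied to $\theta d_j$ and $\theta d_j+H_j$, the equation $Q_j=z$ has exactly one solution $\widetilde G_j(z)$ in $\C^-\setminus L_j$. This solution is simple, so $\widetilde G_j$ is analytic on $\C^+\setminus E_j$.

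At a site $(j,J)$, uniqueness and step (4) give $\widetilde G_j=\Gamma=\Phi$ on $D_{4,8}\cap\C^+$. Using $\Phi$ on $D_8\cap\C^+$ at each site, we extend $\widetilde G_j$ analytically to all of $\C^+$.

Let us check that $\Im\Phi<0$ on $D_6\cap\C^+$. We have
\[\Im\Phi\leq\Im f+P[p\,1_J\,\D x].\]
The right-hand side is bounded, and it tends to $-\pi p(x)+\pi p(x)=0$ at each interior point $x$ of $J$. At the real boundary points outside $J$, $\Im\Phi$ tends to $\Im f<0$. On $\partial D_6\cap\C^+$, we have $\Phi=\Gamma\in\C^-$. Thus $\Im\Phi$ is harmonic, bounded above, and has nonpositive upper limit at every boundary point except perhaps the two endpoints of $J$. It is not identically zero, so by Lindel\"of's maximum principle it is negative.

So $\widetilde G_j$ maps $\C^+$ to $\C^-$. By Lemma \ref{law}, it is the Cauchy transform of a law $\mu_j$ which satisfies (P3), (P4) and
\[R_{\mu_j}=R_{\rho_j}+\theta d_j+H_j.\]
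Since $\sum d_j=\sum H_j=0$, the $\mu_j$ have the same free convolution as the $\rho_j$.

At a site $(j,J)$, Stieltjes inversion applied to $\Phi=f+G_\beta$ shows that $\mu_j=p\,\D x+\beta$ on $D_6\cap\R$. So the restriction of $\mu_j$ to $J$ consists of $N$ atoms, of total mass $\int_Jp\,\D x$, where $p=-\Im G_j/\pi+O(\eta)$. If instead $J$ is a component of $C_j$, then by (f) and inversion $\widetilde G_j$ continues analytically to $D_9(J)$, where it equals $G_j+O(\eta)$. By the choice of $\theta$, properties (P1) and (P2) follow when $\eta$ is small enough.
\end{proof}

The idea of perturbing $R$-transforms in opposite directions and controlling the inverses by Rouch\'e's theorem comes from \cite{BV95} and \cite{BG05}. In those articles the perturbation is analytic across the boundary arcs that describe the density. Steps (3) and (4) produce perturbations that are singular along these arcs, by a gluing in the spirit of Cartan's splitting lemma and of conformal welding. The set $X$ used for the lower bound is modelled on the subordination equations for free convolution (see \cite{Bi98,CG11}). One case is left open: when $1\leq\lambda<n$, Corollary \ref{cor} gives the exact infimum of $\sum\ac(\mu_j)$, but not the whole closure of the set of vectors $(\ac(\mu_1),\ldots,\ac(\mu_n))$.

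\end{document}
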